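# Pilot Sampling for Joins with Every Table Sampled: Gaussian Error Bounds at Finite Sample Size

Claude

*Autonomous unpublished manuscript*

| Symbol | Meaning |
|---|---|
| $k$ | number of block-sampled tables |
| $x,\ a_x$ | a cell (one page from each sampled table) and its contribution |
| $A$ | exact aggregate |
| $\pi,\ \theta$ | vectors of pilot and final sample rates |
| $F$ | usual scaled-up estimate of $A$ |
| $\Delta$ | overlap sum, an upper bound on $\operatorname{Var}F$ |
| $D_R,\ B$ | degree bounds and their scaled total |
| $e,\ p$ | requested relative error and failure probability |
| $z_q$ | $q$-quantile of the standard normal distribution |

Table 1. Notation

## 1 JOIN QUERIES AND THEIR ERRORS

This section fixes the queries and the error requirement. It then recalls the pilot sampling theorem of the report [1] and explains how we improve it.

**Query Scope.** We study `COUNT`, or `SUM` of a nonnegative expression, over an inner join with arbitrary predicates. Block sampling is applied to $k$ of the tables, and any others are read in full. A *cell* $x$ is a set consisting of one page from each sampled table. Its weight $a_x\ge0$ is the aggregate computed on those pages alone, so $A=\sum_xa_x$.

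A *plan* $\theta\in(0,1]^k$ keeps each page of table $i$ independently with probability $\theta_i$. Grouping the sampled query by page identifiers returns every cell of positive weight whose pages were all kept. For a set $U$ of pages or of tables, $\theta_U$ is the product of the corresponding rates.

**Error Semantics.** Given $e,p\in(0,1)$, the answer $\hat A$ must satisfy
$$\mathbb P\big[|\hat A-A|>eA\big]\le p. \tag{1}$$
The final plan is chosen after one pilot sample. If no plan qualifies, the exact query is run.

**Error Analysis Setup.** Let $S$ be the set of sampled pages, $I_x=\mathbf 1\{x\subseteq S\}$ and $w_x=a_x/\theta_x$. The usual estimate is $F=\sum_xw_xI_x$. Write $x\sim y$ if $x\cap y\ne\emptyset$, which includes $x=y$, and define
$$\Delta(\theta)=\sum_{x\sim y}\frac{a_xa_y}{\theta_{x\cap y}},$$
where the sum is over ordered pairs. Since $\operatorname{Var}F=\sum_{x\sim y}a_xa_y(1/\theta_{x\cap y}-1)$, we have
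$$(1-\max_i\theta_i)\,\Delta\le\operatorname{Var}F\le\Delta. \tag{2}$$

The pilot needs a *degree bound* $D_R>0$ for each nonempty $R\subseteq[k]$. This means that whenever one page is fixed in each table of $R$, the cells containing these pages have total weight at most $D_R$. Page capacities, value ranges and maximum key frequencies supply such bounds. We may assume $D_{R'}\ge D_R$ for $R'\subseteq R$. Put
$$B(\theta)=\sum_{R\ne\emptyset}2^{|R|}D_R/\theta_R.$$
Proposition 5.3 shows why bounds of this kind are needed.

**Prior Work.** Theorem 3.1 of [1], supplemented by Theorems 3.2 and 3.3 there, uses a pilot to bound the aggregate from below and the variance from above. It then samples until a normal quantile times the relative standard deviation is at most $e$. The argument rests on limiting distributions, and only one side of a join may be sampled [1, Proposition 4.7]. PilotDB [2] applies this rule to several sampled tables, again through a normal approximation. Earlier analyses of sampled joins use the central limit theorem or Chebyshev's inequality [3, 4].

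For one table, finite-sample theory is well developed. There are estimators with the optimal multiplier $(1+o(1))\sqrt{2\log(2/p)}$ [5, 6, 7], and pilot rules that are optimal up to constants [8, 9]. These results need independent summands, and the cells of a join are dependent.

For $k\ge2$, the best general finite-sample bounds that we know lose powers of $\log(1/p)$. The inequality of Schudy and Sviridenko [10] gives $F$ an error of order
$$\sqrt{\operatorname{Var}F\cdot\log(1/p)}+\sum_R(D_R/\theta_R)\log^{|R|}(1/p).$$
Median methods, including the estimator of Joly and Lugosi for U-statistics [11], use on the order of $\log(1/p)$ batches from every table. This multiplies the top-order term of the variance by $\log^k(1/p)$.

**Results.** We remove these losses by changing the estimator.

1. For every join, every $k$ and every plan, an estimator given $V\ge\Delta$ has error at most $\sqrt{2V\log(2/p)}$ with probability at least $1-p$ (Theorem 3.1). There is no remainder term and no degree assumption.
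2. One pilot turns this bound into the guarantee (1) at finite sample size (Theorem 4.2, our main theorem). A sufficiently large pilot certifies rates arbitrarily close to those obtained from the true $A$ and $\Delta$, even with polynomial-time estimators (Theorem 4.3).
3. The multiplier is asymptotically optimal, for every join, as $p$ and the rates tend to zero (Theorem 5.2). The usual estimate $F$ cannot attain it. On an explicit equi-join, we use rates smaller by a factor $\log^{1-1/k-o(1)}(1/p)$ than rates at which $F$ still fails (Section 5.1).

The new content is for $k\ge2$. We do not claim the best constant at a fixed $p$: at $p=0.05$ our multiplier is $2.72$, while the lower bound is $1.96$.

## 2 PRELIMINARIES OF BERNOULLI SAMPLING

We collect four lemmas here. The pilot will also handle pairs of cells, so we allow any finite *weighted family* of nonempty sets of pages, with repetitions permitted. The definitions of $A,w_x,I_x,F,\Delta$ are unchanged. We also write
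$$Y_x=\sum_{y\sim x}w_yI_y,\qquad \beta_x=\mathbb E[Y_x\mid I_x=1]=\sum_{y\sim x}\frac{a_y}{\theta_{x\cap y}},$$
so that $\Delta=\sum_xa_x\beta_x$.

**Lemma 2.1** (Harris [12]). *Two nonincreasing functions of finitely many independent indicators have nonnegative covariance.*

The next lemma adapts Janson's proof of the lower-tail bound for $F$ [13] to nonlinear statistics.

**Lemma 2.2.** *Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing. Let $\Psi(S,\lambda)$ be locally Lipschitz in $\lambda\ge0$, with $\Psi(S,0)=0$. Suppose that*

*(a) $\Psi$ is nondecreasing in $S$;*

*(b) $\Psi(S,\lambda)\le\Psi(S\setminus x,\lambda)+\lambda Y_x$ for every $x$;*

*(c) $\partial_\lambda\Psi\ge\sum_xw_xI_x\psi(\lambda Y_x)$ for almost every $\lambda$.*

*Then*
$$\log\mathbb E\exp(-\Psi)\le-\lambda A+\frac{\lambda^2\Delta}2+\int_0^\lambda\sum_xa_x\,\mathbb E[1-\psi(tY_x)\mid I_x=1]\,dt. \tag{3}$$

*Proof.* Let $G(t)=\mathbb E\exp(-\Psi(S,t))$. By (c) and (b), for almost every $t$,
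$$-G'(t)\ge\sum_xa_x\,\mathbb E\Big[\psi(tY_x)\exp(-tY_x)\cdot\exp(-\Psi(S\setminus x,t))\ \Big|\ I_x=1\Big].$$
Given $I_x=1$, both factors are nonincreasing in the indicators of the pages outside $x$. The second factor is independent of $I_x$, and by (a) its mean is at least $G(t)$. Lemma 2.1 therefore gives
$$-\frac{G'(t)}{G(t)}\ge\sum_xa_x\,\mathbb E[\psi(tY_x)\exp(-tY_x)\mid I_x=1].$$
Use $\psi(s)\exp(-s)\ge1-s-(1-\psi(s))$ and integrate from $0$ to $\lambda$. □

For a given $\lambda>0$, we say that a statistic $\Psi$ *has constants* $(\alpha_+,\alpha_-)$ if $\alpha_\pm\ge0$ and
$$\log\mathbb E\exp\big(\pm(\Psi-\lambda A)\big)\le\alpha_\pm\lambda^2\Delta/2. \tag{4}$$
We write $\alpha=(\alpha_++\alpha_-)/2$.

**Lemma 2.3.** *If (4) holds and $V\ge\Delta$, then with probability at least $1-2\exp(-L)$,*
$$\Big|\frac\Psi\lambda+\frac{(\alpha_--\alpha_+)\lambda V}4-A\Big|\le\frac L\lambda+\frac{\alpha\lambda V}2.$$

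*Proof.* By Markov's inequality, each of the two bounds $\pm(\Psi-\lambda A)\le L+\alpha_\pm\lambda^2V/2$ fails with probability at most $\exp(-L)$. Divide by $\lambda$ and center the resulting interval. □

**Lemma 2.4.** *For the cells of a join, and any set $U$ with at most two pages in each table,*
$$\sum_{y:\,y\cap U\ne\emptyset}\frac{a_y}{\theta_{y\cap U}}\le B(\theta).$$
*In particular, $\beta_x\le B(\theta)$ and $\Delta\le AB(\theta)$.*

*Proof.* If $y\cap U$ occupies exactly the tables in $R$, there are at most $2^{|R|}$ choices for $y\cap U$. Each choice contributes at most $D_R/\theta_R$. □

## 3 ESTIMATING JOIN AGGREGATES WITH GAUSSIAN TAILS

We now construct two estimators. The first has the sharp constant on every input. The second is the value of a linear program and approaches that constant under degree bounds.

**Intuition.** The weakness of $F$ is its upper tail. A few pages that all join with each other can produce a very large number of cells. The same effect is well known for subgraph counts in random graphs [14]. Both estimators limit how much cells can gain by sharing pages.

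### 3.1 Estimation with Disjoint Cells

Let $\mathcal M(S)$ be the collection of all families of pairwise disjoint sampled cells, including the empty family. Define
$$Z(S,\lambda)=\sum_{M\in\mathcal M(S)}\ \prod_{x\in M}\lambda w_x.$$
Counting disjoint occurrences to control an upper tail goes back to Erdős and Tetali [15] and to Janson [13]. For $k=1$, we have $\log Z=\sum_xI_x\log(1+\lambda w_x)$, a soft truncation in the style of Catoni [5]. The point of the next theorem is that $\log Z$ has both tails under control for every $k$.

**Theorem 3.1.** *For every weighted family and every $\lambda>0$,*
$$\mathbb EZ\le\exp(\lambda A),\qquad\mathbb EZ^{-1}\le\exp(-\lambda A+\lambda^2\Delta).$$
*Consequently, if $V>0$, $V\ge\Delta$ and $\lambda=\sqrt{2\log(2/p)/V}$, then*
$$\mathbb P\left[\Big|\frac{\log Z}\lambda+\frac{\lambda V}2-A\Big|>\sqrt{2V\log(2/p)}\right]\le p.$$

*Proof.* Disjoint cells are sampled independently. Summing over all pairwise disjoint families $M$ in the database gives
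$$\mathbb EZ=\sum_M\prod_{x\in M}\lambda a_x\le\prod_x(1+\lambda a_x)\le\exp(\lambda A).$$

Next, we verify the conditions of Lemma 2.2 for $\Psi=\log Z$. Condition (a) is immediate. Put $Z_x=Z(S\setminus x,\lambda)$. Splitting each $M$ into the cells that meet $x$ and those that do not, we get
$$Z\le Z_x\prod_{y\sim x}(1+\lambda w_yI_y)\le Z_x\exp(\lambda Y_x).$$
This is (b). Differentiating the polynomial gives $\partial_\lambda Z=\sum_xw_xI_xZ_x$. Dividing by $Z$ and using the last display proves (c) with $\psi(s)=\exp(-s)$.

Since $1-\psi(s)\le s$, the integral in (3) is at most $\lambda^2\Delta/2$. Thus $\log Z$ has constants $(0,2)$, and Lemma 2.3 finishes the proof. □

### 3.2 Estimation in Polynomial Time

The sum defining $Z$ can have exponentially many terms. As an alternative, fix a cap $c>0$ and let
$$\Phi_c(S,\lambda)=\max\Big\{\sum_xu_x:\ 0\le u_x\le\lambda w_xI_x,\quad\sum_{x\ni v}u_x\le c\text{ for every page }v\Big\}.$$
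Linear programs of this form are used to bound sensitivity in differential privacy [16, 17]. Subfamilies with bounded overlap also appear in upper-tail estimates [18]. Here we need two-sided bounds in terms of $\Delta$.

**Theorem 3.2.** *If every set in the family has at most $r$ pages, then $\Phi_c$ has constants*
$$\alpha_+=\exp(2rc),\qquad\alpha_-=1+1/c.$$
*For the cells of a join, one may also take $\alpha_-=1+\lambda B(\theta)/c^2$.*

*Proof.* The value $\Phi=\Phi_c$ is nondecreasing in $S$. It is concave and piecewise linear in $\lambda$, and $0\le\Phi\le\lambda F$. Hence $\partial_\lambda\Phi\le F$.

In an optimal solution, set to zero all variables whose sets meet a given set $U$ of pages. This shows that
$$\Phi(S\cup U)\le\Phi(S)+c|U|,\qquad\Phi(S)\le\Phi(S\setminus x)+\lambda Y_x. \tag{5}$$

*Upper tail.* Let $G(\lambda)=\mathbb E\exp\Phi$. Then
$$G'\le\mathbb E[F\exp\Phi]=\sum_xa_x\,\mathbb E\exp\Phi(S\cup x).$$
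By (5), the nonnegative increment $s=\Phi(S\cup x)-\Phi(S)$ is at most $rc$. It is also at most $\lambda\sum_{y\sim x}w_y\mathbf 1\{y\setminus x\subseteq S\}$. Since $\exp(s)\le1+s\exp(rc)$,
$$\begin{aligned}
\mathbb E\exp\Phi(S\cup x)&\le G+\lambda\exp(rc)\sum_{y\sim x}w_y\theta_{y\setminus x}\,\mathbb E\exp\Phi\big(S\cup(y\setminus x)\big)\\
&\le G\,\big(1+\lambda\exp(2rc)\beta_x\big),
\end{aligned}$$
where the last step uses (5) again. Thus $(\log G)'\le A+\lambda\exp(2rc)\Delta$. Integration gives $\alpha_+$.

*Lower tail.* Conditions (a) and (b) of Lemma 2.2 are already checked. For (c), take an optimal solution at $\lambda$ and add $hw_x$ to $u_x$ for every sampled $x$ with $\lambda Y_x<c$. A page of such an $x$ then carries load at most $(\lambda+h)Y_x$, which is below $c$ for small $h>0$. All other loads are unchanged. The new solution is therefore feasible at $\lambda+h$, and (c) holds with $\psi(s)=\mathbf 1\{s<c\}$.

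Since $1-\psi(s)\le s/c$, the integral in (3) is at most $\lambda^2\Delta/(2c)$. This gives the first value of $\alpha_-$.

For a join, Lemma 2.4 with $U=x\cup y$ gives
$$\mathbb E[Y_x^2\mid I_x=1]=\sum_{y\sim x}\frac{a_y}{\theta_{x\cap y}}\sum_{y'\sim x}\frac{a_{y'}}{\theta_{y'\cap(x\cup y)}}\le\beta_xB(\theta).$$
Since $1-\psi(s)\le s^2/c^2$, the integral is also at most $\lambda^3B(\theta)\Delta/(3c^2)$. This gives the second value. □

For a join, the choice $c=1/(2k)$ always gives $\alpha\le k+2$. Moreover,
$$k^2\lambda B(\theta)\le\eta\le1\ \text{ and }\ c=\eta^{1/3}/k\quad\Longrightarrow\quad\alpha=1+O(\eta^{1/3}), \tag{6}$$
with an absolute implied constant.

At the price of a larger multiplier, the linear program needs neither a variance bound nor degree bounds.

**Corollary 3.3.** *For a join, let $c=1/(2k)$, $L=\log(4/p)$ and $\tilde A=\sup_{\lambda>0}(\Phi_c(S,\lambda)-6L)/\lambda$. Then $|\tilde A-A|\le13\sqrt{k\Delta L}$ with probability at least $1-p$.*

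*Proof.* The case $\Delta=0$ is trivial. Otherwise, let $f(\lambda)=\Phi_c(S,\lambda)-\lambda A$ and $\lambda_0=\sqrt{L/(3k\Delta)}$. Both constants are at most $3k$. By Markov's inequality, with probability at least $1-p$ we have $|f(\lambda_0)|\le1.5L$ and $|f(2\lambda_0)|\le3L$.

The function $f$ is concave and $f(0)=0$. On this event, therefore,
$$f(\lambda)\le f(\lambda_0)+|f(\lambda_0)-f(2\lambda_0)|\le6L\quad\text{for }\lambda\le\lambda_0,$$
and $f(\lambda)/\lambda\le1.5L/\lambda_0$ for $\lambda\ge\lambda_0$. Hence $\tilde A-A\le1.5L/\lambda_0$. Taking $\lambda=\lambda_0$ gives $\tilde A-A\ge-7.5L/\lambda_0$. Finally, $7.5\sqrt3<13$. □

## 4 PREDICTING JOIN ERRORS WITH PILOT SAMPLING

To choose a plan, we need a lower bound on $A$ and an upper bound on $\Delta(\theta)$ that holds for all plans at once. We first derive these from one pilot. We then prove the guarantee and bound the resulting rates.

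**Principle of Self-Joins.** For nonempty $J\subseteq[k]$, consider the ordered pairs of cells $(x,y)$ that share a page in exactly the tables of $J$. Give such a pair the page set $x\cup y$ and the weight $a_xa_y$. This defines a weighted family. Writing $T_J$ for its total weight,
$$\Delta(\theta)=\sum_{J\ne\emptyset}T_J/\theta_J.$$
A pair is sampled exactly when both of its cells are, so Section 3 can be used to estimate each $T_J$. For $J=\emptyset$, we use the original family of cells and put $T_\emptyset=A$.

### 4.1 Bounds from the Pilot Sample

Fix any pilot plan $\pi$, a slack $\eta\in(0,1/20]$, and positive $\delta_1,\delta_2$ with $\delta_1+\delta_2\le p$. Set
$$h=\log\frac{2^{k+1}}{\delta_1},\qquad L=\log\frac2{\delta_2},\qquad b_\emptyset=B(\pi),\qquad b_J=\pi_JB(\pi)^2\quad(J\ne\emptyset).$$
Let $\Phi^J$ be the value of the linear program for family $J$ on the pilot, with $c=1/(4k)$ and $\lambda_J=\eta/(3kb_J)$. Define
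$$\underline A=\frac{\Phi^\emptyset-h}{(1+\eta)\lambda_\emptyset},\qquad\overline T_J=\frac{\Phi^J+h}{(1-\eta)\lambda_J},\qquad\overline\Delta(\theta)=\sum_{J\ne\emptyset}\frac{\overline T_J}{\theta_J}.$$

**Lemma 4.1.** *With probability at least $1-\delta_1$, the following bounds hold simultaneously:*
$$\begin{aligned}
(1-2\eta)A-6kb_\emptyset h/\eta\ &\le\ \underline A\ \le\ A,\\
T_J\ &\le\ \overline T_J\ \le\ (1+4\eta)T_J+12kb_Jh/\eta\qquad(J\ne\emptyset).
\end{aligned} \tag{7}$$

*Proof.* We first show that every value of $\beta$ in family $J$, at the rates $\pi$, is at most $b_J$. For $J=\emptyset$, this is Lemma 2.4.

Let $J\ne\emptyset$, and let $U$ be the page set of a pair. If another pair $(x,y)$ meets $U$, then $x$ or $y$ does. By symmetry, the value of $\beta$ at $U$ is at most
$$2\sum_{x:\,x\cap U\ne\emptyset}\frac{a_x}{\pi_{x\cap U}}\sum_y\frac{a_y}{\pi_{(y\setminus x)\cap U}},$$
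where $y$ ranges over the cells agreeing with $x$ exactly on $J$. Classify $y$ by the set $R\subseteq[k]\setminus J$ of tables occupied by $(y\setminus x)\cap U$. The inner sum is then at most
$$\sum_{R\subseteq[k]\setminus J}2^{|R|}D_{J\cup R}/\pi_R\le\pi_JB(\pi)/2.$$
Lemma 2.4 bounds the remaining sum by $B(\pi)$, which proves the claim.

The overlap sum of family $J$ is therefore at most $b_JT_J$. Its sets have at most $2k$ pages, so both constants in Theorem 3.2 are at most $6k$. Since $3k\lambda_J^2b_JT_J=\eta\lambda_JT_J$, Markov's inequality gives
$$\mathbb P\big[|\Phi^J-\lambda_JT_J|>\eta\lambda_JT_J+h\big]\le2\exp(-h).$$
Take a union bound over the $2^k$ families and rearrange to obtain (7). □

### 4.2 Sample Rates for the Final Query

**Theorem 4.2** (Main theorem). *After the pilot, choose any plan $\theta$ such that $\underline A>0$ and*
$$2\log(2/\delta_2)\,\overline\Delta(\theta)\le e^2\underline A^2. \tag{8}$$
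*If there is no such plan, run the exact query. Otherwise, draw a fresh sample $S$ with plan $\theta$ and return*
$$\hat A=\frac{\log Z(S,\lambda)}\lambda+\frac{e\underline A}2,\qquad\text{where }\lambda=\frac{2L}{e\underline A}.$$
*Then (1) holds for every $k$, every pilot plan and every database obeying the degree bounds.*

*The same is true with $\Phi_c$ in place of $\log Z$, if the left side of (8) is multiplied by $\alpha$ and the shift $e\underline A/2$ is replaced by $(\alpha_--\alpha_+)e\underline A/(4\alpha)$.*

*Proof.* The statistic $\log Z$ has constants $(0,2)$, so one argument covers both versions. Condition on a pilot for which (7) holds and a plan is chosen. Put $V=e^2\underline A^2/(2\alpha L)$. Then $\Delta(\theta)\le\overline\Delta(\theta)\le V$, and $\hat A$ is the estimate in Lemma 2.3. With conditional probability at least $1-\delta_2$,
$$|\hat A-A|\le\frac L\lambda+\frac{\alpha\lambda V}2=e\underline A\le eA.$$
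The pilot violates (7) with probability at most $\delta_1$. □

Condition (8) is convex in $\theta$, so finding the plan with the fewest expected page reads is a convex problem. The next theorem shows that little is lost by not knowing $A$ and $\Delta$.

**Theorem 4.3.** *Suppose that the pilot plan satisfies*
$$(h+L)\,B(\pi)\le\frac{\eta\min(\eta,e)}{6k2^k}\,A. \tag{9}$$
*With probability at least $1-\delta_1$, the following holds for every plan $\theta\ge\pi$ with*
$$2L\,\Delta(\theta)\le e^2A^2. \tag{10}$$
*The plan $(1+15\eta)\theta$ qualifies in Theorem 4.2. For an absolute constant $C$, the plan $(1+C\eta^{1/3})\theta$ qualifies in its polynomial-time version. In both statements, the enlarged rates are assumed to be at most one.*

*Proof.* Assume (7). By (9), $\underline A\ge(1-3\eta)A$. Since $\pi_J\le\theta_J$ and $4hL\le(h+L)^2$,
$$2L\,\overline\Delta(\theta)\le(1+4\eta)e^2A^2+\frac{6k2^k(h+L)^2B(\pi)^2}\eta\le(1+5\eta)e^2A^2.$$
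For $s\ge1$, we have $\overline\Delta(s\theta)\le\overline\Delta(\theta)/s$. The first claim follows because $(1+5\eta)/(1-3\eta)^2\le1+15\eta$ for $\eta\le1/20$.

For the second claim, $B(s\theta)\le B(\pi)$ and $\lambda\le2L/(0.85\,eA)$. Thus (9) gives $k^2\lambda B(s\theta)\le\eta$. By (6), we can choose $c$ so that $\alpha=1+O(\eta^{1/3})$ uniformly in $s\ge1$. Any $s\ge\alpha(1+15\eta)$ then suffices. □

Taking $\delta_1=\eta p$ and $\delta_2=(1-\eta)p$ gives $L=\log(2/p)+O(\eta)$.

The pilot can be much smaller than the final sample. Suppose the degree bounds are tight, in the sense that $\Delta(\theta)$ is of order $AB(\theta)$. Since $B(\gamma\theta)\le\gamma^{-k}B(\theta)$ for $\gamma\le1$, condition (10) implies (9) for $\pi=\gamma\theta$ with $\gamma=O(e^{1/k})$, as $e\to0$ with $k$ and $\eta$ fixed.

## 5 LIMITS OF BLOCK SAMPLING FOR JOINS

This section shows that the estimator had to be changed, that its multiplier is asymptotically optimal, and that the pilot condition has the right order.

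### 5.1 Failure of the Usual Estimate

The construction plants a dense cluster, as is standard for upper tails [14].

**Proposition 5.1.** *Fix $k\ge2$ and $e\in(0,1)$, and let $\ell=\log(1/p)$ be large. There is an equi-join `COUNT` query for which, with all rates equal to $1/\ell$,*
$$\Delta/A^2=O\big((\log\ell/\ell)^k\big)\qquad\text{and}\qquad\mathbb P[F>(1+e)A]\ge\sqrt p/2.$$

*Proof.* Let $m=\lfloor\ell/(2k\log\ell)\rfloor$ and $N=\lfloor\ell^k/(3e)\rfloor$. Every table has the same $N$ keys. Each key occurs on $m$ pages of each table, and each page has one qualifying row. Then $A=Nm^k$, and we can take $D_R=m^{k-|R|}$. For a common rate $t\le1/m$, Lemma 2.4 gives
$$\Delta/A\le B\le3^kt^{-k}. \tag{11}$$
Taking $t=1/\ell$ proves the first claim.

All $km$ pages of the first key are sampled with probability $\ell^{-km}\ge\sqrt p$. They then contribute $m^k\ell^k\ge3eA$ to $F$. The contribution of the other keys is independent of this event, and it has mean $(1-1/N)A$ and variance $o(A^2)$. By Chebyshev's inequality, it is at least $(1-e)A$ with probability at least $1/2$. □

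Here $z_{1-p/2}^2\operatorname{Var}F/A^2\to0$. The normal-quantile rule therefore accepts this plan even when it is given the exact mean and variance, yet $F$ violates (1).

Now run our procedure on the same database, with $\eta=1/20$ and $\delta_1=\delta_2=p/2$. By (11), conditions (9) and (10) both hold at a common rate of order $(\ell/A)^{1/k}$. This is smaller than $1/\ell$ by a factor of order $\ell^{1-1/k}/\log\ell$.

The usual median of order $\ell$ repetitions is also more expensive. Each repetition needs a common rate of at least $(2A)^{-1/k}$ just to see a cell with probability $1/2$. Its total rate thus exceeds ours by a factor of order at least $\ell^{1-1/k}$.

### 5.2 Lower Bounds for All Estimators

**Scenario.** An estimator here is any possibly randomized function of the sampled query output: the sampled cells of positive weight, with their page identifiers and weights. Side information, such as indexes or rows that do not join, is outside this model.

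**Theorem 5.2.** *Fix a database and a plan with $\sigma^2=\operatorname{Var}F>0$. Fix $0<r<z_{1-p/2}$ and $\gamma_0>0$. For all large $N$ and every estimator $\hat A$, there is a database on which*
$$\mathbb P\big[|\hat A-A|>r\sqrt{\operatorname{Var}F}\,\big]>p.$$
*This database is obtained from $N$ disjoint copies of the given one by deleting cells in at most $\gamma_0N$ copies.*

*Proof.* Let $\mathcal E$ be the set of cells of positive weight in the given database. For $G,H\subseteq\mathcal E$, let $K(G,H)$ be the probability that the sampled cells of $G$ are exactly $H$. The matrix $K$ is stochastic and triangular with a positive diagonal, so it is invertible. Put $f(H)=\sum_{x\in H}w_x$ and $a(G)=\sum_{x\in G}a_x$. Then $Kf=a$.

Let $\rho_0$ be the law that chooses $\mathcal E$ with probability $1-\gamma$ and a uniformly random subset otherwise. The law $q_0=\rho_0K$ has full support. Let $\mu_\gamma$ and $\sigma_\gamma^2$ be the mean and variance of $f$ under $q_0$. Then $\sigma_\gamma\to\sigma$ as $\gamma\to0$. Define
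$$q_t(H)=q_0(H)\Big(1+t\,\frac{f(H)-\mu_\gamma}{\sigma_\gamma^2}\Big),\qquad\rho_t=q_tK^{-1}.$$
For small $|t|$, the vector $\rho_t$ is positive and sums to one. The mean of $a$ under $\rho_t$ is $\mu_\gamma+t$.

Draw the $N$ copies independently from $\rho_t$. The estimator observes $N$ independent draws from $q_t$. This is a smooth finite model with Fisher information $\sigma_\gamma^{-2}$ at $t=0$. Fix $r'\in(r,z_{1-p/2})$. The local asymptotic minimax theorem [19, Theorem 8.11], applied to an indicator loss, states that every sequence of estimators satisfies
$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{N\to\infty}\ \max_{t\in I/\sqrt N}\mathbb P_t\big[|\hat A-N(\mu_\gamma+t)|>r'\sigma\sqrt N\big]\ge\mathbb P\big[|\mathcal N(0,\sigma_\gamma^2)|>r'\sigma\big].$$
As $\gamma\to0$, the right side tends to a number strictly larger than $p$.

For fixed $\gamma$ and $I$ and large $N$, each copy differs from $\mathcal E$ with probability at most $2\gamma$. Hence at most $3\gamma N$ copies differ, with probability tending to one. The realized aggregate $A$ has mean $N(\mu_\gamma+t)$ and variance at most $2\gamma Na(\mathcal E)^2$. It is therefore within $(r'-r)\sigma\sqrt N$ of its mean, except with probability $O(\gamma)$.

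Choose $\gamma\le\gamma_0/3$ small enough. For large $N$ and some $t$, with probability greater than $p$, at most $\gamma_0N$ copies differ and $|\hat A-A|>r\sigma\sqrt N$. By averaging, one such database has error probability greater than $p$. Deleting cells cannot increase the variance, so $\operatorname{Var}F\le N\sigma^2$ on that database. Since the sequence of estimators was arbitrary, the theorem follows. □

By (2), Theorem 3.1 with $V=\Delta$ has error at most
$$\sqrt{\frac{2\log(2/p)}{1-\max_i\theta_i}}\ \sqrt{\operatorname{Var}F}.$$
The ratio of this multiplier to $z_{1-p/2}$ tends to one as $p$ and $\max_i\theta_i$ tend to zero. The constant $2$ in Theorem 3.1 therefore cannot be lowered.

**Proposition 5.3.** *Let $e,p<1/3$, and let $\theta$ have all rates at most $1/2$. Suppose an estimator satisfies (1) at plan $\theta$ on a database with $A>0$, and on every extension of it that obeys the same degree bounds. Then*
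$$B(\theta)\log\frac{1-p}p\le12\cdot3^k\,eA.$$

*Proof.* Fix a nonempty $R\subseteq[k]$. A *star* has one new central page in each table of $R$, and cells of total weight $D_R$ that contain these pages. If $R=[k]$, the star is a single cell. Otherwise, split its weight equally among many cells whose remaining pages are new and distinct. With enough cells, the star obeys all degree bounds.

Add $n=\lceil3eA/D_R\rceil$ disjoint stars. Since $(1-e)(1+3e)>1+e$, no answer is acceptable for both databases. With probability at least $(1-\theta_R)^n$, independently of the original pages, no new cell is sampled. Therefore
$$(1-p)(1-\theta_R)^n\le p.$$
This forces $n\ge2$, so $n\le6eA/D_R$. Taking logarithms gives
$$\log\frac{1-p}p\le2n\theta_R\le12eA\,\theta_R/D_R.$$
Multiply by $2^{|R|}D_R/\theta_R$ and sum over $R$. □

For fixed $k$ and $\eta$, and with $\delta_1,\delta_2$ proportional to $p$, condition (9) thus asks of the pilot only what every valid plan must already satisfy, up to a constant factor. Letting $D_R\to\infty$ shows that without degree bounds, no plan with rates at most $1/2$ is valid.
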